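\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{example}{Example}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Exact penalization for almost every inexactness\\ in non-monotone bilevel variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A simple bilevel variational problem is studied without monotonicity. Relaxing its lower level by an inexactness $\eps$ gives a nonconvex semi-infinite program, where the Mangasarian--Fromovitz condition may fail for a whole interval of values of $\eps$. We show that no constraint qualification is needed for almost every $\eps$. For continuous data and almost every $\eps$, a cutting plane method with globally solved subproblems converges with a bounded penalty parameter. For data with Lipschitz gradients and a feasible starting point, a first order method produces multipliers whose integral over $\eps$ is at most the range of the objective. It finds an exactly feasible, unscaled $\delta$-KKT point in $O(\eta^{-1}\delta^{-2})$ iterations, unless $\eps$ lies in a set of measure $\eta$. Two lower bounds for randomized first order methods complete the analysis. In high dimension this order is optimal for small $\delta$ and $e^{-c/\delta}\le\eta\le c$, with $c$ an absolute constant. At the worst $\eps$ the complexity is $e^{\Theta(1/\delta)}$, already in dimension three.
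\end{abstract}

\begin{keyword}
Bilevel problem \sep Exact penalization \sep Cutting planes \sep Constraint qualifications \sep Oracle complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

Variational inequalities describe equilibria, and choosing among several equilibria leads to hierarchical problems. We consider the simple bilevel variational problem
\begin{equation}\tag{OPVI}\label{OPVI}
\min\{f(x)\mid x\in C,\ \langle G(x),y-x\rangle\ge0\ \ \forall y\in C\},
\end{equation}
where $C\subset\R^n$ is convex and compact and $f$ and $G$ are continuous. Neither convexity of $f$ nor monotonicity of $G$ is assumed.

The lower level reads $\psi^S(x)\le0$, where $\psi^S(x):=\max_{y\in C}\langle G(x),x-y\rangle$ is the Stampacchia gap function. This constraint is degenerate, so it is natural to relax it to $\psi^S(x)\le\eps$. For affine monotone operators, the relaxation restores regularity and allows exact penalization \cite{BLS22}. Bigi and Tomassini \cite{BT25} treat all monotone operators by switching to the convex Minty gap function. They approximate it by cutting planes and prove that one penalty parameter is exact for all the approximations.

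Their argument rests on convexity, which turns a Slater point into the Mangasarian--Fromovitz constraint qualification (MFCQ). They observe that this step fails without monotonicity, and leave that case for further work. Their later methods for nonsmooth semi-infinite programs \cite{BT26} are analyzed under an extended qualification condition that excludes abnormal multipliers. We ask what the inexactness alone can deliver.

Two kinds of generic results are available. Theorems of Sard type give constraint qualifications for almost every right-hand side, provided the data are semialgebraic or have a number of derivatives that grows with the dimension \cite{SR79,BDDR16,BHP18}. Without such assumptions, Clarke \cite{Cl76} proved that almost every right-hand side gives a calm problem, and calmness amounts to exact penalization \cite{Bu91}. His result concerns global minimizers and gives no information on the points that a local method finds.

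The complexity theory of nonconvex constraints meets the same obstacle. The bounds known to us either concern Fritz John or scaled Karush--Kuhn--Tucker (KKT) conditions \cite{CGT14,FKLS21,HY24,JG22}, or allow infeasible points at the price of a worse exponent \cite{BGMST16}, or assume a constraint qualification \cite{BDL25,JG22}.

This paper aims at removing the qualification and at determining the price of doing so. Our upper bounds hold for general semi-infinite programs, and hence also for ordinary inequality constraints. Let $\Delta$ be the range of $f$ on $C$.
\begin{itemize}
\item[-] For continuous data and almost every $\eps$, one penalty parameter bounds the infeasibility of global minimizers by the discretization error, whatever the cuts. This is a short development of Clarke's idea, and it yields a cutting plane method with bounded penalty (Theorems \ref{uniform} and \ref{global}).
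\item[-] The main result concerns a local method. Suppose the data have Lipschitz gradients, or more generally accurate convex models, and the starting point has gap $\eps_0$. Then the multiplier $\lambda(\eps)$ returned at level $\eps$ satisfies
\[
\int_{\eps_0}^{+\infty}\lambda(\eps)\,d\eps\le\Delta
\]
(Theorem \ref{main}). A feasible $\delta$-KKT point is therefore found in $O(\eta^{-1}\delta^{-2})$ iterations for all $\eps\ge\eps_0$ outside a set of measure $\eta$, and in $e^{O(1/\delta)}$ iterations for every $\eps>\eps_0$.
\item[-] Both bounds are sharp for the relaxations of \eqref{OPVI}, even for randomized first order methods that know a solution of the lower level. The first is sharp in high dimension, for small $\delta$ and $e^{-c/\delta}\le\eta\le c$ (Theorem \ref{lower1}). The second is sharp in dimension three, up to the constant in the exponent (Theorem \ref{lower2}).
\end{itemize}

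Section 2.1 sets the framework, and Section 2.2 shows what is lost with monotonicity. Section 3 deals with uniform penalization. Section 4 presents the algorithms and their analysis, and Section 5 proves the lower bounds.

\section{Bilevel variational problem without monotonicity}

We study the family of problems
\begin{equation}\tag{$P_\eps$}\label{P}
\min\{f(x)\mid x\in C,\ \psi(x)\le\eps\},\qquad \psi(x):=\max_{y\in Y}g(x,y).
\end{equation}
The relaxation of \eqref{OPVI} corresponds to $Y=C$ and $g(x,y)=\langle G(x),x-y\rangle$. The first assumption below holds throughout, while the second is invoked when needed.
\begin{itemize}
\item[-] \textbf{(A1)} $C\subset\R^n$ is convex and compact, $Y$ is a compact subset of a Euclidean space, and $f$ and $g$ are continuous.
\item[-] \textbf{(A2)} There are $L_f\ge0$, $L>0$ and, for each $x\in C$, continuous \emph{models} $f_x(z)$ and $g_x(z,y)$, convex in $z$, such that all $z\in C$ and $y\in Y$ satisfy
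\[
|f_x(z)-f(z)|\le\tfrac{L_f}{2}\|z-x\|^2,\qquad |g_x(z,y)-g(z,y)|\le\tfrac L2\|z-x\|^2 .
\]
\end{itemize}
We put $\Delta:=\max_Cf-\min_Cf$ and disregard the trivial case $\Delta=0$. We call $\eps$ the \emph{level}, and $|E|$ denotes the Lebesgue measure of a set of levels.

\subsection{General framework and mathematical tools}

A function with Lipschitz gradient is modelled by its linearization, a convex function by itself, and a weakly convex function by adding a multiple of $\|z-x\|^2$. For \eqref{OPVI} with Lipschitz Jacobian $DG$, the linearization is
\[
g_x(z,y)=\langle G(x),z-y\rangle+\langle DG(x)(z-x),x-y\rangle ,
\]
and any $L\ge2\max_C\|DG\|+\operatorname{diam}(C)\operatorname{Lip}(DG)$ works. This model costs one evaluation of $(G,DG)$ and is affine in $y$.

Given a nonempty set of cuts $B\subseteq Y$, let $\psi_B(x):=\sup_{y\in B}g(x,y)$ and consider the penalized problem
\begin{equation}\tag{$P(\rho,\eps,B)$}\label{Pen}
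\min\{f(x)+\rho\,(\psi_B(x)-\eps)^+\mid x\in C\}.
\end{equation}
A \emph{multiplier} is a finite nonnegative measure $\mu$ on $Y$, and its mass is written $\lambda=\mu(Y)$. Under (A2) the Lagrangian and its model are
\[
\mathcal L(z):=f(z)+\int g(z,y)\,d\mu(y),\qquad \mathcal L_x(z):=f_x(z)+\int g_x(z,y)\,d\mu(y).
\]
They satisfy
\begin{equation}\label{err}
|\mathcal L_x(z)-\mathcal L(z)|\le\tfrac12(L_f+L\lambda)\|z-x\|^2 .
\end{equation}

\begin{definition}
Given $\delta\ge0$, we call $(x,\mu)$ a \emph{$\delta$-KKT pair} of \eqref{P} if $x\in C$, $\psi(x)\le\eps$ and
\begin{gather*}
\int(\eps-g(x,y))\,d\mu(y)\le\delta,\\
\chi(x,\mu):=\max\{\mathcal L_x(x)-\mathcal L_x(z)\mid z\in C,\ \|z-x\|\le1\}\le\delta .
\end{gather*}
For $\delta=0$ we call it a \emph{KKT pair}.
\end{definition}

For linearizations, $\chi$ is the usual criticality measure. It equals $\|\nabla\mathcal L(x)\|$ if $C$ contains the unit ball around $x$. Notice that feasibility is exact and that the tolerances are not scaled by $\lambda$. The mass $\lambda$ acts as an exact penalty parameter for stationarity.

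\begin{proposition}\label{link}
Assume (A2), and let $(x,\mu)$ be a KKT pair. If $\rho\ge\lambda$ and $B$ contains the support of $\mu$, then $x$ is stationary for \eqref{Pen}, in the sense that every $z\in C$ satisfies
\[
f(z)+\rho(\psi_B(z)-\eps)^+\ge f(x)-\tfrac12(L_f+L\lambda)\|z-x\|^2 .
\]
\end{proposition}
\begin{proof}
The left-hand side is at least $\mathcal L(z)-\lambda\eps$. Since $\chi(x,\mu)=0$, the point $x$ minimizes the convex function $\mathcal L_x$ on $C$. Complementarity gives $\mathcal L_x(x)-\lambda\eps=f(x)$, and \eqref{err} concludes the proof.
\end{proof}

\subsection{Loss of regularity in the lower level}

Without monotonicity, the thresholds for exactness of the discretized problems need not be uniformly bounded, even for almost every level.

\begin{example}
Let $C=[0,1]$, $f(x)=-x$, $G(x)=3/2-x$ and $\eps\in(1/4,1/2)$. Take $B=\{y\}$ with $0\le y<1-2\eps$. The concave function $g(\cdot,y)$ equals $(1-y)/2>\eps$ at both $y+1/2$ and $1$. Hence $\psi_B(x)\le\eps$ implies $x<3/2-2\eps$. Comparing with the point $x=1$, a parameter $\rho$ can be exact for the constraint $\psi_B\le\eps$ only if
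\[
\rho\,\big((1-y)/2-\eps\big)\ge2\eps-1/2 .
\]
The required $\rho$ diverges as $y\uparrow1-2\eps$.
\end{example}

Generic regularity is not available either. The next example adapts the classical counterexamples to Sard's theorem \cite{Wh35,Gr85}.

\begin{example}
Let $K\subset[1,2]$ be the Cantor set obtained by keeping, at each stage, the two outer subintervals of relative length $8^{-1/2}$. Put $\gamma(t):=\int_0^t\operatorname{dist}(s,K)\,ds$. Then $\gamma(t)=t-t^2/2$ on $[0,1]$, and self-similarity gives
\[
\gamma(K)=\Big\{\tfrac12+c\sum_{j\ge0}d_j8^{-j}\ \Big|\ d_j\in\{0,1\}\Big\}
\]
for some $c>0$. On $C=[0,3]^3$, the operator $G_i(x)=2^{i-1}\gamma(x_i)/x_i$ has positive components and a Lipschitz Jacobian, and
\[
\psi^S(x)=\gamma(x_1)+2\gamma(x_2)+4\gamma(x_3).
\]
The gradient of $\psi^S$ vanishes on $K^3$. Expansions in base $8$ show that $\psi^S(K^3)=[7/2,\,7/2+8c]$. So (MFCQ) fails at a feasible point for every level in this interval.
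\end{example}

\section{Uniform exact penalization for almost every level}

Let $\bar\eps:=\min_C\psi$, which is zero for \eqref{OPVI}. For $\eps\ge\bar\eps$, let $v(\eps)$ be the optimal value of \eqref{P}. The function $v$ is nonincreasing, and it is lower semicontinuous by compactness. Define
\[
\rho^*(\eps):=\sup_{t>\eps}\frac{v(\eps)-v(t)}{t-\eps}.
\]
The following quantitative form of Clarke's result is an instance of the rising sun lemma of Riesz \cite{Ri32}.

\begin{proposition}\label{sun}
For every $\rho>0$, the set $E:=\{\eps\ge\bar\eps\mid\rho^*(\eps)>\rho\}$ satisfies $|E|\le\Delta/\rho$. In particular, $\rho^*$ is finite almost everywhere.
\end{proposition}
\begin{proof}
Let $\varphi(t):=v(t)+\rho t$ and $\bar\varphi(\eps):=\inf_{t\ge\eps}\varphi(t)$. The function $\bar\varphi$ is nondecreasing. It is also $\rho$-Lipschitz, since $\varphi(t+h)\le\varphi(t)+\rho h$ for $h\ge0$.

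We have $\eps\in E$ exactly when $\varphi(\eps)>\varphi(t)$ for some $t>\eps$. By lower semicontinuity this inequality persists near $\eps$. So $E$ is relatively open and $\bar\varphi$ is locally constant on it. Hence every $b>\bar\eps$ satisfies
\[
\rho(b-\bar\eps)-\Delta\le\bar\varphi(b)-\bar\varphi(\bar\eps)\le\rho\big(b-\bar\eps-|E\cap[\bar\eps,b]|\big),
\]
which proves the claim.
\end{proof}

The form of uniformity that survives Example 1 is that any infeasibility is accounted for by missing cuts.

\begin{theorem}\label{uniform}
Let $\eps\ge\bar\eps$, $\rho>0$ and $\rho\ge2\rho^*(\eps)$. For every nonempty $B\subseteq Y$, any optimal solution $x$ to \eqref{Pen} satisfies
\[
f(x)\le v(\eps)\qquad\text{and}\qquad\psi(x)-\eps\le2\big(\psi(x)-\psi_B(x)\big).
\]
In particular, $x$ solves \eqref{P} whenever $\psi_B(x)=\psi(x)$.
\end{theorem}
\begin{proof}
Comparing $x$ with a solution to \eqref{P} gives
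\begin{equation}\label{relax}
f(x)+\rho(\psi_B(x)-\eps)^+\le v(\eps),
\end{equation}
whatever $\rho>0$ is. The second claim is trivial if $\psi(x)\le\eps$. Otherwise
\[
f(x)\ge v(\psi(x))\ge v(\eps)-\rho^*(\eps)(\psi(x)-\eps).
\]
Together with \eqref{relax}, this yields $\psi_B(x)-\eps\le(\psi(x)-\eps)/2$, which is the claim.
\end{proof}

\section{Algorithms}

We present two algorithms. The first solves nonconvex subproblems globally and only needs continuity. The second solves only convex subproblems in the variable $x$.

Algorithm \ref{alg1} combines the exchange scheme of \cite{BF76} with penalization, as in \cite{BT25}. It does not wait for the discretized constraint to be satisfied, and it raises the penalty only when the conclusion of Theorem \ref{uniform} fails.

\begin{algorithm}[h]
\caption{}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{input:} $\eps\ge\bar\eps$, $\rho_0>0$, a finite nonempty $B_0\subseteq Y$.
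\For{$k=0,1,\dots$}
\State compute an optimal solution $x_k$ to $(P(\rho_k,\eps,B_k))$
\State \textbf{if} $\psi(x_k)\le\eps$ \textbf{then stop}
\State take $y_k\in\arg\max_{y\in Y}g(x_k,y)$ and set $B_{k+1}=B_k\cup\{y_k\}$
\State $\rho_{k+1}=2\rho_k$ if $\psi(x_k)-\eps>2(\psi(x_k)-\psi_{B_k}(x_k))$, else $\rho_{k+1}=\rho_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{global}
Suppose $\rho^*(\eps)<+\infty$, as happens for almost every $\eps\ge\bar\eps$. Then $\rho_k\le\max\{\rho_0,4\rho^*(\eps)\}$ for all $k$. The last iterate of Algorithm \ref{alg1}, or every cluster point if it does not stop, is an optimal solution to \eqref{P}.
\end{theorem}
\begin{proof}
By Theorem \ref{uniform}, the parameter is doubled only if $\rho_k<2\rho^*(\eps)$. This proves the bound and shows that $\rho_k$ is eventually constant. Since \eqref{relax} gives $f(x_k)\le v(\eps)$, only the feasibility of a cluster point $\bar x$ remains to be proved. For large $k$ and any $i<k$,
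\[
\psi(x_k)-\eps\le2\big(\psi(x_k)-\psi_{B_k}(x_k)\big)\le2\big(\psi(x_k)-g(x_k,y_i)\big).
\]
Let $i$ and $k$ diverge along a subsequence converging to $\bar x$. The right-hand side tends to zero, because $g(x_i,y_i)=\psi(x_i)$ and $g$ is uniformly continuous. Thus $\psi(\bar x)\le\eps$.
\end{proof}

A local method has no access to $v$. Algorithm \ref{alg2} replaces $v$ by its own trajectory: it lowers $f$ by at least $\theta$ at each iteration, keeping the constraint as low as its models allow. The level $\eps$ enters only the stopping test, so all the levels share one trajectory.

Decreasing targets for the objective are used in \cite{CGT14,BGMST16}, upper models in \cite{AST10}, and increasing levels in \cite{BDL25}. Deriving bounds for almost every parameter from a monotone quantity is the idea behind \cite{Cl76} and behind Struwe's monotonicity trick \cite{St88}.

At the iterate $x_k$, put
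\begin{align*}
\hat f_k(z)&:=f_{x_k}(z)+\tfrac{L_f}2\|z-x_k\|^2,\\
\hat g_k(z,y)&:=g_{x_k}(z,y)+L\|z-x_k\|^2,\\
D_k&:=\{z\in C\mid\hat f_k(z)\le f(x_k)-\theta\}.
\end{align*}
Suppose $B$ is finite and $t_k=\min_{z\in D_k}\max_{y\in B}\hat g_k(z,y)$. The convex functions $\hat f_k-f(x_k)+\theta$ and $\hat g_k(\cdot,y)-t_k$, $y\in B$, cannot all be negative at a point of $C$. By the theorem of the alternative \cite[Theorem 21.1]{Ro70}, there are $\alpha,\beta_y\ge0$, not all zero, with
\begin{equation}\label{FJ}
\alpha\big(\hat f_k(z)-f(x_k)+\theta\big)+\sum_{y\in B}\beta_y\big(\hat g_k(z,y)-t_k\big)\ge0\qquad\forall z\in C .
\end{equation}
These are Fritz John multipliers of the subproblem. When $\alpha>0$, let $\mu_k$ be the measure with mass $\beta_y/\alpha$ at each $y\in B$.

\begin{algorithm}[h]
\caption{}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{input:} $\theta>0$, $x_0\in C$, $\eps\ge\eps_0:=\psi(x_0)$.
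\For{$k=0,1,\dots$}
\State \textbf{if} $D_k=\emptyset$ \textbf{then return} $(x_k,0)$
\State choose any finite $B\subseteq Y$ and any $\bar y\in Y$
\Repeat
\State $B=B\cup\{\bar y\}$
\State compute $t_k=\min_{z\in D_k}\max_{y\in B}\hat g_k(z,y)$ and its minimizer $\bar z$
\State take $\bar y\in\arg\max_{y\in Y}g_{x_k}(\bar z,y)$
\Until{$g_{x_k}(\bar z,\bar y)+\frac L2\|\bar z-x_k\|^2\le t_k$}
\State \textbf{if} $t_k>\eps$ \textbf{then return} $(x_k,\mu_k)$
\State $x_{k+1}=\bar z$
\EndFor
\end{algorithmic}
\end{algorithm}

All free choices, including the cuts at line 4 and the weights in \eqref{FJ}, may follow any rule that does not use $\eps$. An iteration is one pass of the outer loop, and it builds the models once.

\begin{theorem}\label{main}
Assume (A1) and (A2). For every $\eps\ge\eps_0$, Algorithm \ref{alg2} is well defined and stops within $1+\Delta/\theta$ iterations. Its output $(x,\mu)$, of mass $\lambda(\eps)$, satisfies $\psi(x)\le\eps$ and
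\begin{equation}\label{res}
\int(\eps-g(x,y))\,d\mu\le\theta,\qquad
\chi(x,\mu)\le\max\Big\{2\theta,\sqrt{2\theta\,(L_f+2L\lambda(\eps))}\Big\}.
\end{equation}
Moreover, whatever $\theta$ and the cuts are,
\begin{equation}\label{int}
\int_{\eps_0}^{+\infty}\lambda(\eps)\,d\eps\le\Delta .
\end{equation}
\end{theorem}
\begin{proof}
We first show that the inner loop is finite. The compact set $D_k$ does not contain $x_k$, so it lies at some distance $r>0$ from it. If the loop generated infinitely many pairs $(z^j,y^j)$, the failure of its test would give
\[
g_{x_k}(z^j,y^j)>g_{x_k}(z^j,y^i)+Lr^2/2\qquad\text{for all } i<j .
\]
Along a convergent subsequence of $\{y^j\}$ this contradicts uniform continuity.

When the inner loop ends, (A2) gives
\begin{equation}\label{step}
f(\bar z)\le f(x_k)-\theta,\qquad\psi(\bar z)\le t_k .
\end{equation}
Consider the run without line 10. By \eqref{step}, it ends at an index $N\le\Delta/\theta$ with $D_N=\emptyset$. Put $t_N:=+\infty$ and $t_{-1}:=\eps_0$. The actual run follows the same trajectory and stops at the first $k$ with $t_k>\eps$. At that index,
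\begin{equation}\label{cross}
\psi(x_k)\le t_{k-1}\le\eps<t_k .
\end{equation}
In particular, the output is feasible.

Suppose $k<N$. Taking $z=x_k$ in \eqref{FJ} gives
\[
\alpha\theta\ge\sum_{y\in B}\beta_y\big(t_k-g(x_k,y)\big),
\]
where each bracket is at least $t_k-\psi(x_k)>0$. Hence $\alpha>0$, and the mass $\lambda_k$ of $\mu_k$ satisfies
\begin{equation}\label{mass}
\lambda_k\big(t_k-\psi(x_k)\big)\le\int(t_k-g(x_k,y))\,d\mu_k\le\theta .
\end{equation}
As $\eps<t_k$, this proves the first inequality in \eqref{res}, which is trivial for $k=N$.

By \eqref{cross}, the levels that stop at a given $k<N$ form a subinterval of $[\psi(x_k),t_k)$. By \eqref{mass}, they contribute at most $\theta$ to the integral in \eqref{int}. The levels that stop at $N$ contribute nothing. So the integral is at most $N\theta\le\Delta$.

Finally, let $H:=L_f+2L\lambda(\eps)$. Divide \eqref{FJ} by $\alpha$ and use $t_k\ge g(x_k,y)$ to get
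\begin{equation}\label{prox}
\mathcal L_x(z)+\tfrac H2\|z-x\|^2\ge\mathcal L_x(x)-\theta\qquad\forall z\in C .
\end{equation}
This also holds for $k=N$, because $D_N=\emptyset$. Let $z$ attain $\chi(x,\mu)$ and apply \eqref{prox} at $x+\tau(z-x)$ with $\tau\in(0,1]$. Convexity gives $\tau\chi(x,\mu)\le\theta+H\tau^2/2$. Taking $\tau=1$ if $H\le2\theta$, and $\tau=\sqrt{2\theta/H}$ otherwise, completes the proof of \eqref{res}.
\end{proof}

In a convex problem, a Slater point with margin $w$ bounds the multipliers by $\Delta/w$. By \eqref{int}, the same bound holds without convexity for the average over any interval of levels of length $w$ above $\eps_0$. Notice also that a single run provides the outputs for all the levels.

\begin{corollary}\label{complexity}
Assume (A1) and (A2). Given $\delta>0$, put
\[
\theta(\Lambda):=\min\{\delta/2,\ \delta^2/(2L_f+4L\Lambda)\}.
\]
\begin{enumerate}
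\item[(a)] Let $\eta>0$ and $\theta=\theta(\Delta/\eta)$. For all $\eps\ge\eps_0$ outside a set of measure at most $\eta$, Algorithm \ref{alg2} returns a $\delta$-KKT pair of mass at most $\Delta/\eta$. The number of iterations is at most
\[
1+\frac{2\Delta}{\delta}+\frac{2\Delta L_f}{\delta^2}+\frac{4\Delta^2L}{\eta\,\delta^2}.
\]
\item[(b)] Let $\eps>\eps_0$ be arbitrary, and let $\theta=\theta(\Lambda)$ with $\Lambda=\delta e^{2\Delta/\delta}/(2(\eps-\eps_0))$. Then one of the pairs met during the run is a $\delta$-KKT pair of \eqref{P}. Hence $e^{O(1/\delta)}$ iterations suffice.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{int}, the set where $\lambda>\Delta/\eta$ has measure at most $\eta$. So (a) follows from \eqref{res}.

For (b), keep $\theta$ fixed and let $w:=(\eps-\eps_0)e^{-2\Delta/\delta}$. Then
\[
\int_{\eps_0}^{\eps-w}\frac{\delta}{2(\eps-t)}\,dt=\Delta .
\]
By \eqref{int}, some $t\in[\eps_0,\eps-w]$ satisfies $\lambda(t)\le\delta/(2(\eps-t))\le\Lambda$. The output for level $t$ is met during the run for level $\eps$. It is feasible for \eqref{P} and has $\chi\le\delta$. Its complementarity residual at level $\eps$ is at most $\theta+\lambda(t)(\eps-t)\le\delta$.
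\end{proof}

Since \eqref{int} does not depend on $\theta$, exact KKT points are obtained in the limit, even in situations like Example 2.

\begin{theorem}\label{limit}
Assume (A1) and (A2). Let $(x^j,\mu^j)$, of mass $\lambda^j(\eps)$, be the output for $\theta=2^{-j}$, and let $\lambda^*(\eps):=\liminf_j\lambda^j(\eps)$.
\begin{enumerate}
\item[(a)] We have $\int_{\eps_0}^{+\infty}\lambda^*(\eps)\,d\eps\le\Delta$, so $\lambda^*$ is finite almost everywhere.
\item[(b)] If $\rho>\lambda^*(\eps)$, infinitely many outputs have mass at most $\rho$. Every cluster point of the corresponding $x^j$ belongs to a KKT pair of mass at most $\rho$, and hence is feasible and stationary for $(P(\rho,\eps,Y))$.
\item[(c)] For almost every $\eps\ge\eps_0$, the pair $(x^j,\mu^j)$ is $\delta_j$-KKT with $\delta_j=o(j2^{-j/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fatou's lemma and \eqref{int} give (a). The function $\sum_j\lambda^j/j^2$ is integrable, so $\lambda^j(\eps)=o(j^2)$ almost everywhere. Then \eqref{res} gives (c).

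For (b), pass to a subsequence along which $x^j\to x$ and $\mu^j\to\mu$ weakly. Feasibility and complementarity pass to the limit, as $g$ is uniformly continuous. Put $H:=L_f+2L\rho$. By \eqref{prox} and \eqref{err}, the Lagrangian $\mathcal L^j$ associated with $\mu^j$ satisfies
\[
\mathcal L^j(z)+H\|z-x^j\|^2\ge\mathcal L^j(x^j)-2^{-j}\qquad\forall z\in C .
\]
Taking the limit and using \eqref{err} again, we get $\mathcal L_x(z)+\frac32H\|z-x\|^2\ge\mathcal L_x(x)$ on $C$. Since $\mathcal L_x$ is convex, $x$ minimizes it, that is, $\chi(x,\mu)=0$. Proposition \ref{link} gives the last claim.
\end{proof}

\section{Lower bounds}

We now show that both parts of Corollary \ref{complexity} are sharp for the relaxation of \eqref{OPVI}, with linearizations as models. A \emph{method} knows $C$, $f$, $\eps$, $\delta$ and a solution of the lower level. It may be randomized, it queries $(G(x),DG(x))$ at points of $C$ of its choice, and it finally returns a pair. All other computations are free.

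Throughout the section, let
\begin{equation}\label{range}
0<\delta\le10^{-4},\qquad\nu:=100\,\delta,\qquad e^{-1/\nu}\le\eta\le10^{-2}.
\end{equation}
The idea is to let the gap function approach a plateau so gradually that approximate complementarity cannot hold on the way. On the plateau the multiplier is large, and it magnifies a small hidden function. Define
\[
p(s):=\begin{cases}\nu^2+\nu(2-s)+(2-s)^2/2,&s\le2,\\ \nu^2e^{(2-s)/\nu},&s\ge2,\end{cases}
\qquad\Gamma(s):=\eta+\frac{p(0)-p(s)}s .
\]
We have $p'<0<p''\le1$ and $p\ge\nu|p'|$. For $s\ge3$, both $p(s)$ and $|p'(s)|$ are smaller than $\eta$. The function $\Gamma$ is affine on $[0,2]$. On $[0,9]$ it satisfies $\Gamma\ge2/9$ and $|\Gamma'|\le1/2$, and $|\Gamma''|$ is bounded by an absolute constant.

Given a convex compact set $Z\ni0$ and a function $u\ge0$ on $Z$ with Lipschitz gradient, consider the instance
\begin{equation}\label{inst}
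C=[0,9]\times Z,\qquad f(s,z)=-s,\qquad G(s,z)=(\Gamma(s)+u(z),\,0).
\end{equation}
Its gap function is
\[
\psi^S(s,z)=p(0)-p(s)+\eta s+s\,u(z).
\]
Thus $\Delta=9$, and the origin solves the lower level. The hard levels will be
\[
W:=[p(0)+6\eta,\ p(0)+7\eta]\subset[2,3].
\]
Finally, let
\[
\kappa(z):=\max\{\langle\nabla u(z),z-z'\rangle\mid z'\in Z,\ \|z'-z\|\le1\}.
\]

\begin{proposition}\label{reduction}
Suppose that $0\le u\le1/2$, $\|\nabla u\|\le1/2$ and $u\le\eta+8\kappa$ on $Z$. If $\eps\in W$, every $\delta$-KKT pair $((s,z),\mu)$ of the instance \eqref{inst} satisfies
\[
\lambda\ge1/(5\eta)\qquad\text{and}\qquad\kappa(z)\le20\,\delta\eta .
\]
\end{proposition}
\begin{proof}
Let $m:=\int y_1\,d\mu(y)\ge0$, so that $\mathcal L=f+\lambda\psi^S-mG_1$. Complementarity reads $\lambda(\eps-\psi^S)+mG_1\le\delta$, and both terms are nonnegative. Hence
\[
\lambda(\eps-\psi^S)\le\delta,\qquad m\le5\delta .
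\]
Feasibility gives $\eta s-p(s)\le7\eta$, so $s<8$. Testing $\chi\le\delta$ with the point $(s+1,z)$ yields
\begin{equation}\label{sstep}
\lambda\big(|p'(s)|+\eta+u(z)\big)\ge1-\delta-m/2\ge1-4\delta .
\end{equation}
Testing it with $(s,z')$, where $z'$ attains $\kappa(z)$, yields $(\lambda s-m)\kappa(z)\le\delta$. As $\kappa\le1/2$, we obtain
\begin{equation}\label{zstep}
\lambda s\,\kappa(z)\le4\delta,\qquad\lambda s\,u(z)\le\lambda s\eta+32\delta .
\end{equation}
If $s\le3$, then
\[
\delta\ge\lambda(\eps-\psi^S)\ge\lambda p(s)+\lambda\eta(6-2s)-32\delta\ge\lambda p(s)-32\delta .
\]
So $\lambda p(s)\le33\delta$ and $\lambda|p'(s)|\le33\delta/\nu=0.33$. If moreover $s\le1$, then $p(s)\ge1/2$ and $\lambda\le66\delta$, which contradicts \eqref{sstep}. Therefore $s>1$.

Since $|p'(s)|\le\eta$ for $s\ge3$, in all cases $\lambda|p'(s)|\le0.33+\lambda\eta$. By \eqref{zstep}, $\lambda u(z)\le\lambda\eta+32\delta$. Now \eqref{sstep} gives $3\lambda\eta\ge0.67-36\delta\ge0.6$, which is the first claim. The second follows from \eqref{zstep}.
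\end{proof}

For the first lower bound we use the random hard function of Carmon, Duchi, Hinder and Sidford \cite[Sections 4 and 5]{CDHS20}. For every integer $T\ge1$ they construct a dimension $d$ and a random smooth function $h(w)=h_0(w)+\|w\|^2/10$ on $\R^d$ with the following properties:
\begin{itemize}
\item[-] $|h_0|\le12T$ and $\|\nabla h_0\|\le23\sqrt T$, and the Lipschitz constant of $\nabla h$ is bounded by an absolute constant;
\item[-] for any randomized algorithm that queries values and derivatives of $h$, with probability at least $1/2$ its first $T$ points all satisfy $\|\nabla h\|>1/2$.
\end{itemize}
The bound on $|h_0|$ is read from their formula, which is a sum of $T$ terms of modulus below $12$.

\begin{theorem}\label{lower1}
Assume \eqref{range}. In a sufficiently high dimension there is a random instance \eqref{inst}, with $\operatorname{diam}(C)$, $\|DG\|$ and $\operatorname{Lip}(DG)$ bounded by absolute constants, that has the following property. For each $\eps\in W$, any method making at most $10^{-8}\eta^{-1}\delta^{-2}$ queries returns a $\delta$-KKT pair with probability at most $1/2$.
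\end{theorem}
\begin{proof}
Put $\sigma:=120\,\delta\eta$ and $T:=\lfloor\eta/(3000\sigma^2)\rfloor$. By \eqref{range}, $T-2\ge10^{-8}\eta^{-1}\delta^{-2}$. Let $Z\subset\R^d$ be the ball of radius $2$ around the origin, and let
\[
u(z):=\sigma^2\big(h(z/\sigma)+12T\big).
\]
Then $\nabla u$ has the same Lipschitz constant as $\nabla h$, and
\[
\|\nabla u(z)-z/5\|\le23\sigma\sqrt T\le\tfrac1{20},\qquad0\le u(z)\le24\sigma^2T+\|z\|^2/10\le\tfrac12 .
\]
It follows that $\|\nabla u\|\le9/20$ and
\[
u\le(24+5\cdot23^2)\sigma^2T+5\|\nabla u\|^2\le\eta+5\|\nabla u\|^2 .
\]
If $\|z\|\le1$, then $\kappa(z)=\|\nabla u(z)\|$. Otherwise, a unit step towards the origin shows that $\kappa(z)\ge1/5-1/20$. In both cases $\kappa\ge\|\nabla u\|/3$, and so $u\le\eta+8\kappa$.

By Proposition \ref{reduction}, every $\delta$-KKT pair satisfies
\[
\|\nabla h(z/\sigma)\|=\|\nabla u(z)\|/\sigma\le60\,\delta\eta/\sigma=1/2 .
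\]
A query to $(G,DG)$ can be answered with one query to $(h,\nabla h)$. Counting the origin and the output as queries, the method generates at most $T$ points, and the claim follows from the second property of $h$.
\end{proof}

Since $|W|=\eta$, Fubini's theorem provides, for each such method, an instance on which the levels where it fails have expected measure at least $\eta/2$. So the order $\eta^{-1}\delta^{-2}$ in Corollary \ref{complexity}(a) is optimal among bounds that do not depend on the dimension.

The exponential behavior at the worst level does not need high dimension. We hide a narrow groove in the plane, following the idea of \cite{Va93,BM20}.

\begin{theorem}\label{lower2}
Let $\delta\le10^{-4}$ and $\eta=e^{-1/(100\delta)}$. There is a random instance \eqref{inst} on a fixed box in $\R^3$, with $\|DG\|$ and $\operatorname{Lip}(DG)$ bounded by absolute constants, that has the following property. For each $\eps\in W$, any method making at most $e^{1/(400\delta)}-2$ queries returns a $\delta$-KKT pair with probability at most $1/2$.
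\end{theorem}
\begin{proof}
Let $T:=\lfloor\eta^{-1/4}\rfloor$, $\omega:=1/(32T^2)$ and $Z:=[0,3]\times[-2,2]$, with coordinates $z=(a,b)$. Let $S(r)=3r^2-2r^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Take $\xi_1,\dots,\xi_T$ independent and uniform on $[0,1]$, and put
\[
\phi(a):=\frac1{8T}\sum_{i=1}^T\xi_i\,S\big(T(a-1)-i+1\big).
\]
Then $\phi=0$ on $[0,1]$, $|\phi|\le1/8$, $|\phi'|\le1/4$, and $\phi'$ is $T$-Lipschitz. With $r:=(b-\phi(a))/\omega$ and $q(r):=((1-r^2)^+)^2$, define
\[
U_0:=a+\sqrt{\omega^2+b^2},\qquad U_1:=-1-a,\qquad U:=(1-q(r))U_0+q(r)U_1,
\]
and $u:=\eta(U+4)/10$. We have $0\le u\le\eta$ and $\|\nabla u\|\le3\eta/\omega\le1/2$. The Lipschitz constant of $\nabla u$ is $O(\eta/\omega^2)=O(1)$.

Proposition \ref{reduction} therefore applies. At a $\delta$-KKT pair, every step $z'-z$ within $Z$ of length at most one satisfies
\begin{equation}\label{flat}
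\langle\nabla U(z),z-z'\rangle\le200\,\delta<1/4 .
\end{equation}
We claim that \eqref{flat} forces $a>2$ and $|b-\phi(a)|<\omega$. We use the identities
\begin{align}
\partial_bU&=(1-q)\,\partial_bU_0-q'(r)(U_0-U_1)/\omega,\label{db}\\
\partial_aU+\phi'\,\partial_bU&=(1-q)(1+\phi'\,\partial_bU_0)-q .\label{da}
\end{align}
If $|b|>1$, then $U=U_0$ near $z$, and a unit step towards $b=0$ violates \eqref{flat}. So $|b|\le1$. Both unit steps in $b$ are then admissible, whence $|\partial_bU|<1/4$. Since $U_0-U_1\ge1$, \eqref{db} gives $|q'(r)|\le2\omega$. This leaves two cases.
\begin{itemize}
\item[-] $|r|>1/2$ and $q\le0.01$. Then \eqref{da} gives $\partial_aU>1/4$, so \eqref{flat} requires $a<1$. Hence $\phi(a)=0$ and $|b|>\omega/2$. The two terms in \eqref{db} cannot have opposite signs, and the first has modulus above $0.99/\sqrt5>1/4$. This is a contradiction.
\item[-] $|r|\le1/2$ and $q\ge0.99$. Then \eqref{da} gives $\partial_aU<-1/4$, so \eqref{flat} requires $a>2$. This proves the claim.
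\end{itemize}

Fix the random choices of the method. After adding dummy queries, regard its output as query number $T$. Consider the simulated run in which query $j$, with $z=(a_j,b_j)$, is answered truthfully if $a_j\le1+j/T$, and as if $U=U_0$ otherwise. The truthful answers depend only on $\xi_1,\dots,\xi_j$. So in this run query $j$ depends only on $\xi_1,\dots,\xi_{j-1}$.

If $a_j>1+j/T$, the coefficient of $\xi_j$ in $\phi(a_j)$ is $1/(8T)$. Conditioning on the other variables, we obtain
\[
\Pr\big(a_j>1+j/T\ \text{ and }\ |b_j-\phi(a_j)|<\omega\big)\le16T\omega=\frac1{2T}.
\]
With probability at least $1/2$, none of these $T$ events occurs. In that case all the simulated answers are correct, so the simulated run is the real one. By the claim, its output is not a $\delta$-KKT pair.
\end{proof}

\section*{Conclusions}

Without monotonicity, the inexactness does not provide a constraint qualification, but it still provides finite penalty parameters and multipliers at almost every level. For data with Lipschitz gradients and a feasible starting point, feasible KKT points can be computed at the unconstrained rate $\delta^{-2}$ outside any prescribed measure of levels. Single levels can be exponentially harder, even in dimension three.

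Some limits should be kept in mind. Algorithm \ref{alg2} needs an approximate solution of the lower level as input, and finding one can itself be hard for non-monotone operators. The bounds count the constructions of the models, and not the work spent on cuts and subproblems. The lower bounds concern exactly feasible points and unscaled residuals.

Finally, the exceptional levels of Algorithm \ref{alg2} depend on $\theta$, so Theorem \ref{limit} bounds the multipliers only along a subsequence. Whether a local method can keep the whole sequence bounded for almost every level, as Algorithm \ref{alg1} does with its penalty parameter, is left open.

\end{document}
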